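\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks[1]
\title{On Ghost Features of Unaligned Objects:\\ Optimal Exponents for the Distance up to Rigid Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ghost imaging and ghost cytometry record linear features of an object with a single-pixel detector. Sato justified learning from these features through the Frobenius distance, which compares objects in a common pose. We study the distance up to rotation and translation. For two real $W\times W$ objects of norm at most one, we determine, up to logarithmic factors, the cost of estimating its square from noiseless features with any fixed nontrivial additive error. Ghost imaging needs $W^{1/2}$ patterns, and ghost cytometry needs a mask of length $W^{5/4}$. The lower bounds hold for all non-adaptive masks and all decoders, and binary masks attain them. For the independent Bernoulli masks of the original analysis, at any fixed density, the corresponding orders are $W$ and $W^{3/2}$.
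\end{abstract}

\section{Introduction}
Computational ghost imaging replaces a camera by known illumination patterns and one detector \cite{Shapiro}. For an object $X$ with $W\times W$ pixels and patterns $B_1,\dots,B_M$, the detector returns
\begin{align}
G_m(X)=\sum_{i,j}B_m(i,j)X(i,j),\qquad m=1,\dots,M.\label{eq:gi}
\end{align}

\textit{Ghost cytometry} \cite{Ota} adapts this idea to cells in flow. One mask $B$, with $W$ rows and $M$ columns, is held still, and the motion of the cell scans it. Up to a reversal of indices, the signal is a sum of convolutions,
\begin{align}
G(X)=\sum_{i}B(i,\cdot)*X(i,\cdot)\in\R^{M+W-1}.\label{eq:gc}
\end{align}
The mask length $M$ sets the transit time. Cells are classified from the waveform, and no image is formed.

Sato \cite{Sato} analyzed these \textit{ghost features} as random projections. For Bernoulli masks, he related distances between features to $\|X-Y\|_\F$, and hence to the radial basis function (RBF) kernel on images. This distance is cheap to estimate. By the Johnson--Lindenstrauss argument \cite{JL}, a fixed accuracy for one pair costs $O(1)$ patterns, or a mask made of $O(1)$ windows of length $W$.

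As Sato points out, however, the Frobenius distance is not invariant under rotations or shifts. Two identical cells that enter at different angles can be far apart in it. Images can be aligned before they are compared, but there is no evident way to rotate a feature vector.

In this paper, we determine how far the guarantee extends to
\begin{align}
d(X,Y)=\inf_{g}\|X-gY\|,\label{eq:d}
\end{align}
where $g$ ranges over the rigid motions of the plane. The objects are real, with norm at most one. The decoder sees their noiseless features and must estimate $d(X,Y)^2$ within a fixed $\epsilon\in(0,1)$. Up to logarithmic factors, the smallest sufficient $M$ in the worst case is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & best masks & Bernoulli masks (fixed density)\\\hline
ghost imaging (patterns) & $W^{1/2}$ & $W$\\
ghost cytometry (mask length) & $W^{5/4}$ & $W^{3/2}$
\end{tabular}
\end{center}
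Each entry is both a lower and an upper bound. Thus unknown pose has a polynomial price that no design or training of the masks removes. The masks of \cite{Sato} can nevertheless be improved by a polynomial factor. All four orders are below the $W^2$ samples needed to reconstruct a general object.

\section{Related work}
Concentration for random convolutions depends on the spectrum of the signal, as Sanandaji et al.\ \cite{SVW} showed. Like \cite{Sato}, that work concerns the Euclidean norm, with no alignment, and a specified random matrix. Illumination patterns can also be learned; see \cite{LIPS} for a recent example. Our lower bounds cover such patterns. Our proofs do not use the inequalities of \cite{Sato}.

Compressive alignment is well understood when one image is available in full. The smashed filter \cite{Davenport} and the method of Kokiopoulou et al.\ \cite{KKF} transform the known image before projecting it. This is not possible when both objects are known only through features.

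The closest results with two compressed inputs concern cyclic shifts. Ohlsson et al.\ \cite{Ohlsson} recover a shift from a few Fourier coefficients. For strings of length $n$, Crouch and McGregor \cite{CM} approximate the shift distance with sketches of size about $\sqrt n$; see also \cite{AGMP,Golan}. Those sketches have exact or multiplicative guarantees for the Hamming distance, whereas our error is additive, as suits a kernel. Cyclic shifts commute. Rotations and translations do not, and our lower bounds for arbitrary masks rest on this. Bilipschitz invariants \cite{CIM} handle general groups, but they are nonlinear functions of the whole image. We know of no earlier matching bounds for linear measurements under rigid motions, in either model.

We borrow several ideas. The upper bounds use precision sampling \cite{AKO} and median amplification \cite{AMS}. Sampling an irreducible representation appears in the protocols of Aaronson et al.\ \cite{ALRT}. A square-root cost for comparing separately measured vectors appears in \cite{ALL}. The lower bound for ghost imaging uses a discrete form of the trace inequality of Agmon and H\"ormander \cite{AH}. The one for ghost cytometry has the geometry of Knapp's example in Fourier restriction theory \cite{Strichartz}.

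\section{Analysis}
We first fix the model and state the common tools. We then give the main results, Theorems \ref{thm:gi} and \ref{thm:gc}. The proofs are in the appendices.

\subsection{Motivations and preliminary lemmas}
We identify $X\in\R^{W\times W}$ with the function on the plane that equals $X(i,j)$ on the pixel $[j,j+1)\times[i,i+1)$, for $0\le i,j<W$, and vanishes outside $Q=[0,W)^2$. The first coordinate is the flow direction. The $L^2$ norm $\|X\|$ equals the Frobenius norm. A rigid motion $gx=Rx+t$, with $R$ a rotation, acts by $(gY)(x)=Y(g^{-1}x)$. Therefore
\begin{align}
d(X,Y)^2=\|X\|^2+\|Y\|^2-2\sup_g\ip{X}{gY}.\label{eq:expand}
\end{align}
For matrices other than objects, $\|\cdot\|$ is the operator norm. Constants $c,C$ are absolute unless they carry a subscript, and $o(1)$ refers to $W\to\infty$.

\begin{definition}[Scheme]
An $\epsilon$-scheme consists of random real masks, drawn independently of the objects, and a decoder that knows the randomness. For all $X,Y$ with $\|X\|,\|Y\|\le1$, the decoder must compute from $G(X)$ and $G(Y)$ a number within $\epsilon$ of $d(X,Y)^2$, with probability at least $2/3$. The scheme is binary if all mask entries are in $\{0,1\}$.
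\end{definition}
Since $0\le d^2\le2$, the problem is trivial for $\epsilon\ge1$. Taking medians of $O(\log n)$ repetitions handles all pairs among $n$ objects. Only polynomially many motions need to be examined.

\begin{lemma}[Net]\label{lem:net}
There is a set $\mathcal N$ of $O(W^6)$ rigid motions, containing the identity and moving the center of $Q$ by at most $2W$, such that for all $X,Y$,
\[
\Big|\sup_g\ip X{gY}-\max_{g\in\mathcal N}\ip X{gY}\Big|\le C\|X\|\|Y\|/W.
\]
\end{lemma}

All four lower bounds compare a pair of nearly congruent objects with a pair of independent ones.

\begin{definition}[Hard family]
Let $\eta\in(0,1/2)$. A hard family consists of a random parameter $\lambda$, independent of the masks, and for each $\lambda$ a centered Gaussian pair $(Z,Z')$ and a linear map $\mathcal L$. The vectors $Z,Z'$ have the same covariance, which is at least $\eta^2I$. Let $\Sigma$ be the covariance of the objects $X=\mathcal LZ$ and $Y=\mathcal LZ'$, and let $\sigma^2=\tr\Sigma>0$. For each $\lambda$ we require
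\begin{align}
\|\Sigma\|&\le C_\eta\sigma^2W^{-1/2},\tag{H1}\\
\E\ip X{gY}&\ge(1-C\eta)\sigma^2\quad\text{for some rigid motion }g=g_\lambda.\tag{H2}
\end{align}
We write $K=\E ZZ'^\top$ for the cross-covariance given $\lambda$.
\end{definition}

\begin{lemma}[Testing]\label{lem:test}
Fix $\epsilon\in(0,1)$, let $\eta$ be small in terms of $\epsilon$, and let $W$ be large. Consider an $\epsilon$-scheme and a hard family. Suppose that, given $\lambda$ and the masks, the data recorded from $X$ and $Y$ are functions of $PZ$ and $P'Z'$, where $P,P'$ are orthogonal projections determined by the masks. Then
\[
\E\|PKP'\|_\F\ge\eta^2/8,
\]
where the expectation is over $\lambda$ and the masks.
\end{lemma}

The next lemma exploits the permutation symmetry of Bernoulli masks. Let $J$ denote the orthogonal projection onto the constant vectors.

\begin{lemma}[Random cycle]\label{lem:cycle}
Let $n\ge4$, let $A$ be a positive semidefinite $n\times n$ matrix, and let $S$ be the matrix of a uniformly random $n$-cycle. For $V=S-J$,
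\[
\E\tr(AV^\top AV)\le(\tr A)^2/(n-1).
\]
\end{lemma}

All four upper bounds correlate two noisy reconstructions.

\begin{lemma}[Noisy copies]\label{lem:noisy}
Let $\tilde x,\tilde y$ be independent complex random vectors with means $x,y$ and covariances $\Sigma,\Sigma'$. For any matrix $V$ with $\|V\|\le1$,
\[
\E|\ip{\tilde x}{V\tilde y}-\ip x{Vy}|^2\le\|\Sigma\|\|y\|^2+\|\Sigma'\|\|x\|^2+\tr(\Sigma V\Sigma'V^*).
\]
\end{lemma}

\subsection{Analysis of Ghost Features in Ghost Imaging}
Rigid motions preserve circles in the frequency plane. This reduces the problem to thin rings, each of dimension $O(W)$. Put $\ell=10W$. Let $\hat X(a)$, $a\in\Z^2$, be the coefficients of $X$ in the orthonormal Fourier basis of the square of side $\ell$ concentric with $Q$. For $\rho\ge2$ and $b=0,\dots,\ell$, define
\[
I_b=\{a\in\Z^2:\ |a|\le\rho\ell,\ (b-1)\rho\le|a|<(b+2)\rho\}.
\]

\begin{lemma}[Rings]\label{lem:ring}
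For each $g\in\mathcal N$ there are matrices $U_{g,b}$ on $\C^{I_b}$, of norm at most $C$, such that for all $X,Y$,
\[
\Big|\ip X{gY}-\sum_b\ip{\hat X|_{I_b}}{U_{g,b}\hat Y|_{I_b}}\Big|\le C\rho^{-1/2}\|X\|\|Y\|.
\]
Each $a$ lies in at most three rings. Each ring has at most $C\rho^2W$ points, of which at most $C\rho\sqrt W$ lie on any line $a_1=\mathrm{const}$.
\end{lemma}

The following lemma estimates such sums without knowing in advance which rings carry the energy. Its groups will express the restrictions of a sliding mask.

\begin{lemma}[Sampling]\label{lem:sample}
Fix $C_0$ and $\delta\in(0,1)$. Let at most $W^{C_0}$ coordinates be partitioned into blocks and, separately, into groups, so that a block and a group share at most $D$ coordinates. Let $\mathcal U$ be a set of at most $W^{C_0}$ block-diagonal matrices of norm at most one. There is a random family of
\[
O(\sqrt D\log^3W+\log^5W)
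\]
linear functionals per group, each involving only that group, with the following property. For any complex $x,y$ with $\|x\|^2+\|y\|^2\le1$, with probability at least $0.9$, their values at $x$ and $y$ determine $\ip x{Uy}$ within $\delta$ for every $U\in\mathcal U$. The coefficients are at most $W^{C_1}$, and errors of size $W^{-C_1}$ in the values are allowed. The constants depend only on $C_0$ and $\delta$.
\end{lemma}

\begin{theorem}\label{thm:gi}
Fix $\epsilon\in(0,1)$ and let $W\ge W_0(\epsilon)$. For the features \eqref{eq:gi}:
\begin{enumerate}
\item[(i)] Every $\epsilon$-scheme has $M\ge c_\epsilon W^{1/2}$.
\item[(ii)] There is a binary $\epsilon$-scheme with $M\le C_\epsilon W^{1/2}\log^4W$.
\item[(iii)] If the law of $(B_1,\dots,B_M)$ is invariant under simultaneous permutations of the pixels, every $\epsilon$-scheme has $M\ge c_\epsilon W$.
\item[(iv)] Patterns with independent Bernoulli$(q)$ entries, $0<q<1$, give an $\epsilon$-scheme with $M\le C_\epsilon W\log W/(q(1-q))$.
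\end{enumerate}
\end{theorem}

\textbf{Remark\,1.}
The distribution of objects used for (i) does not depend on the masks. The bound therefore applies even to masks trained on that distribution. Its pairs have $d^2$ close to $0$ or close to $2$. Hence the lower bounds also hold for estimating the RBF function $\exp(-\gamma d^2)$ with any fixed error below $(1-e^{-2\gamma})/2$. Part (iii) covers Bernoulli patterns of every density, and its proof uses only a known shift by one pixel. Before they are made binary, the patterns in (ii) are random speckles whose rings receive independent heavy-tailed weights.

\subsection{Analysis of Ghost Features in Ghost Cytometry}
A sliding mask acts separately on each frequency along the flow. Roughly speaking, a mask of length $kW$ makes $k$ measurements on each line $a_1=\mathrm{const}$ and cannot combine different lines. The relevant dimension is then the number of points that a ring shares with one line.

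\begin{theorem}\label{thm:gc}
Fix $\epsilon\in(0,1)$ and let $W\ge W_0(\epsilon)$. For the features \eqref{eq:gc}:
\begin{enumerate}
\item[(i)] Every $\epsilon$-scheme has $M\ge c_\epsilon W^{5/4}$.
\item[(ii)] There is a binary $\epsilon$-scheme with $M\le C_\epsilon W^{5/4}\log^4W$.
\item[(iii)] If the law of $B$ is invariant under permutations of its rows, every $\epsilon$-scheme has $M\ge c_\epsilon W^{3/2}$.
\item[(iv)] A mask with independent Bernoulli$(q)$ entries, $0<q<1$, gives an $\epsilon$-scheme with $M\le C_\epsilon W^{3/2}\log W/(q(1-q))$.
\end{enumerate}
\end{theorem}

\textbf{Remark\,2.}
The exponent $5/4$ comes from tangency: a ring meets its tangent line in about $\sqrt W$ points. The hard object for (i) consists of $D\approx\sqrt W$ strips parallel to the flow. All strips oscillate at one frequency, with independent complex amplitudes. A lateral shift translates the sequence of amplitudes, and a rotation of order $W^{-1/2}$ modulates it. Together these operations act irreducibly on $\C^D$, which forces $k^2\gtrsim D$. Thus $M=kW\gtrsim W^{5/4}$. The first two observations of Remark\,1, on trained masks and the RBF function, hold here as well.

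\subsection{Discussion}
To cope with pose, Sato suggests injecting the same object several times. We can quantify this remedy. In each pass, the object is moved rigidly, averaged over the pixels and measured.

\begin{proposition}\label{prop:pass}
Fix $\epsilon\in(0,1)$ and let $W\ge W_0(\epsilon)$.
\begin{enumerate}
\item[(a)] In ghost imaging, let $X$ make $r$ passes and $Y$ make $r'$ passes, with motions independent of the objects. Every $\epsilon$-scheme has $rr'M^2\ge c_\epsilon W$, even if the motions are known.
\item[(b)] In ghost cytometry, let each object pass twice, the second time turned by exactly $90^\circ$ about the center of $Q$. Then there is a binary $\epsilon$-scheme with $M\le C_\epsilon W\log^6W$.
\end{enumerate}
\end{proposition}
With a bounded number of patterns, augmenting only the training object therefore takes $\Omega(W)$ passes. In contrast, one perpendicular pass removes the factor $W^{1/4}$ in ghost cytometry.

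Our results count measurements, not decoding time. They are asymptotic, and we have not optimized the logarithms or the dependence on $\epsilon$. As in the theorems of \cite{Sato}, objects are arbitrary real matrices. The hard objects take both signs, so we claim no lower bound for the smaller class of nonnegative objects.

\section{Conclusion}
We found the optimal exponents for comparing two real objects up to rigid motion from their ghost features, at fixed additive error. They are $1/2$ for ghost imaging and $5/4$ for ghost cytometry, against $1$ and $3/2$ for Bernoulli masks. It remains to close the logarithmic gaps, and to treat nonnegative objects, photon noise and patterns chosen adaptively during a pass.

\appendix
\section{Proofs of the preliminary lemmas}
For pixels $p,p'$, let $A_g(p,p')=\operatorname{area}(p\cap gp')$. Then $\ip X{gY}=\ip X{A_gY}$ and $\|A_g\|\le1$.

\subsection{Proof of Lemma \ref{lem:net}}
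A motion that moves the center by at least $\sqrt2W$ has $A_g=0$, so it suffices to consider displacements up to $2W$. Write $g$ as a rotation about the center followed by a translation. Discretize the angle with step $W^{-2}$ and the translation with step $W^{-1}$. Each such $g$ is then within $O(1/W)$, uniformly on $Q$, of some $g'\in\mathcal N$. The matrix $A_g-A_{g'}$ has $O(1)$ nonzero entries in each row and column, each of size $O(1/W)$. Hence its norm is $O(1/W)$.\qed

\subsection{Proof of Lemma \ref{lem:test}}
Condition on $\lambda$, and let $Y^\circ$ be a copy of $Y$ independent of $X$. For a centered Gaussian vector with covariance $\Theta$, the quadratic form of a symmetric matrix $A$ has variance at most $2\|A\|^2\|\Theta\|\tr\Theta$. By (H1), with probability $1-o(1)$, the quantities $\|X\|^2$, $\|Y\|^2$, $\|Y^\circ\|^2$ and $\ip X{g_\lambda Y}$ are within $o(\sigma^2)$ of their means.

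Given $X$, each $\ip X{gY^\circ}$ is centered Gaussian with variance at most $\|X\|^2\|\Sigma\|$. Lemma \ref{lem:net} and a union bound give $\sup_g\ip X{gY^\circ}=o(\sigma^2)$ with probability $1-o(1)$.

Divide the three objects by $(1+\eta)\sigma$. With probability $1-o(1)$, they have norm at most one and, by (H2) and \eqref{eq:expand},
\[
d(X,Y)^2\le C\eta,\qquad d(X,Y^\circ)^2\ge2-C\eta.
\]
Take $C\eta+\epsilon<1$. The decoder's output is below $1$ with probability at least $2/3-o(1)$ for the first pair, and at most $1/3+o(1)$ for the second. Given $\lambda$ and the masks, let $\Delta$ be the total variation distance between the law of $(PZ,P'Z')$ and the product of its marginals. We have shown that $\E\Delta\ge1/4$.

Whiten $PZ$ and $P'Z'$ on the ranges of $P$ and $P'$. The resulting cross-covariance has singular values $r_j$ with
\[
s:=\Big(\sum_jr_j^2\Big)^{1/2}\le\eta^{-2}\|PKP'\|_\F.
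\]
If $s\le1/2$, the Kullback--Leibler divergence from the product is $-\frac12\sum_j\log(1-r_j^2)\le s^2$, and Pinsker's inequality gives $\Delta\le s$. Otherwise $\Delta\le1\le2s$. Thus $\E s\ge1/8$.\qed

\subsection{Proof of Lemma \ref{lem:cycle}}
Let $A_0=(I-J)A(I-J)$. Then $0\le\tr A_0\le\tr A$, and the quantity to be averaged is $\tr(A_0S^\top A_0S)$.

The symmetric matrices that annihilate the constants have the basis $(e_a-e_b)(e_a-e_b)^\top$, indexed by unordered pairs. Under conjugation they therefore form the permutation representation on pairs. This is the orthogonal sum of three inequivalent absolutely irreducible representations, with characters $1$, $f_1-1$ and $f_2-f_1$ \cite{James}. Here $f_1$ and $f_2$ count fixed points and fixed pairs, and both vanish for an $n$-cycle.

By Schur's lemma, the map $A_0\mapsto\E S^\top A_0S$ acts on the three summands by $1$, $-1/(n-1)$ and $0$. The first summand is spanned by $I-J$. The component of $A_0$ in it has squared Frobenius norm $(\tr A_0)^2/(n-1)$.\qed

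\subsection{Proof of Lemma \ref{lem:noisy}}
Write $\tilde x=x+e$ and $\tilde y=y+e'$. The error is $\ip e{Vy}+\ip x{Ve'}+\ip e{Ve'}$. These three terms are uncorrelated, and their second moments are bounded by the three terms in the statement.\qed

\section{Proof of the lower bounds in Theorem \ref{thm:gi}}\label{app:gi}
Fix $\eta$ as in Lemma \ref{lem:test}. In this appendix $\mathcal L$ is the identity, and $P$ is the projection onto the span of the patterns.

\subsection{Part (i)}
Let $\mathcal A=\{\xi\in\R^2:\eta/2\le|\xi|\le\eta\}$. Let $f$ be the centered stationary Gaussian field with covariance
\[
\Gamma(x)=\frac1{|\mathcal A|}\int_{\mathcal A}e^{\ii\xi\cdot x}\,d\xi.
\]
This function is radial, $\Gamma(0)=1$, and $\Gamma(x)\ge1-\eta^2|x|^2/2$. The parameter $\lambda$ is the motion $gx=R_\theta x+t$, with $\theta$ uniform in $[0,\eta]$ and $t$ independent and uniform in $[0,\eta W]^2$. Let $x_p$ be the center of pixel $p$, and set
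\[
X(p)=f(x_p)+\eta N(p),\qquad Y(p)=f(gx_p)+\eta N'(p),
\]
where $N,N'$ are independent standard Gaussian arrays.

Both objects have the same covariance $\Sigma$, and $\sigma^2=(1+\eta^2)W^2$. For a real array $u$, put $\check u(\xi)=\sum_pu(p)e^{-\ii\xi\cdot x_p}$. Parseval's identity gives $\int_{\mathcal A}|\check u|^2\le(2\pi)^2\|u\|^2$. Hence $\|\Sigma\|\le(2\pi)^2/|\mathcal A|+\eta^2$, which proves (H1). If $p$ meets $gp'$, then $|x_p-gx_{p'}|\le\sqrt2$. Therefore
\[
\E\ip X{gY}=\sum_{p,p'}A_g(p,p')\Gamma(x_p-gx_{p'})\ge(1-\eta^2)\operatorname{area}(Q\cap gQ)\ge(1-C\eta)W^2,
\]
which proves (H2).

For unit arrays $u,v$,
\[
\ip u{Kv}=\frac1{|\mathcal A|}\int_{\mathcal A}\overline{\check u(\xi)}\,\check v(R_\theta^{-1}\xi)\,e^{-\ii\xi\cdot t}\,d\xi.
\]
Extending the average over $t$ to an integral over $\R^2$ and applying Plancherel's theorem, we obtain
\begin{align}
\E_t\ip u{Kv}^2\le\frac{C_\eta}{W^2}\int_{\mathcal A}|\check u(\xi)|^2\,|\check v(R_\theta^{-1}\xi)|^2\,d\xi.\label{eq:planch}
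\end{align}
Next, split a centered circle of radius at most $\eta$ into four arcs, each a graph of slope at most one over a coordinate axis. By the Cauchy--Schwarz inequality,
\[
|\check v(\xi)|^2\le W\sum_i\Big|\sum_jv(i,j)e^{-\ii\xi_1j}\Big|^2.
\]
The integral of $|\check v|^2$ over an arc above the $\xi_1$-axis is thus at most $2\sqrt2\pi W$. The same holds for the other axis. Consequently $\E_\theta|\check v(R_\theta^{-1}\xi)|^2\le C_\eta W$ for $\xi\in\mathcal A$, and \eqref{eq:planch} gives $\E_g\ip u{Kv}^2\le C_\eta/W$.

Summing over orthonormal bases yields, for any projections $P,P'$,
\begin{align}
\E_g\|PKP'\|_\F^2\le C_\eta\operatorname{rank}(P)\operatorname{rank}(P')/W.\label{eq:rank}
\end{align}
Take $P'=P$, which has rank at most $M$, and apply Lemma \ref{lem:test}.\qed

\subsection{Part (iii)}
Let $\zeta,\zeta''$ be independent standard Gaussian vectors in $\R^n$, and define
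\begin{align}
\zeta'=(S-J)\zeta+J\zeta'',\qquad(S\zeta)_s=\zeta_{s+1\bmod n}.\label{eq:shift}
\end{align}
Then $\zeta'$ is standard Gaussian, and $\E\zeta'\zeta^\top=V:=S-J$.

Take $n=W^2$, list the pixels column by column, and put $X=\zeta$ and $Y=\zeta'$. Condition (H1) is clear. For the translation $g$ by $(0,1)$, we have $\E\ip X{gY}=W(W-1)(1-1/n)$, which gives (H2).

Here $\|PKP\|_\F^2=\tr(PV^\top PV)$. The law of $P$ is invariant under conjugation by permutations. We may therefore replace $S$ by a uniformly random $n$-cycle without changing the law of this trace. Lemma \ref{lem:cycle} gives $\E\|PKP\|_\F\le M/\sqrt{W^2-1}$, and Lemma \ref{lem:test} applies.\qed

\section{Proof of the lower bounds in Theorem \ref{thm:gc}}
\subsection{Reduction to one frequency}
Fix $\eta$ as in Lemma \ref{lem:test}. Put $L=\lfloor W/2\rfloor$ and
\[
\Omega=(2\pi/L)\Z\cap[\eta/2,\eta],\qquad|\Omega|\ge c\eta W.
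\]
The parameter $\lambda$ includes a uniform $\omega\in\Omega$. Divide the first $Dh\le W$ rows into $D$ strips of height $h$, indexed by $s=0,\dots,D-1$. Regard $\C^D$ as $\R^{2D}$, and define $F_\omega:\C^D\to\R^{D\times L}$ and a unit vector $\phi_\omega\in\R^L$ by
\[
(F_\omega\zeta)(s,j)=\sqrt{2/L}\,\re(\zeta_se^{\ii\omega j}),\qquad\phi_\omega(j)=\sqrt{2/L}\,\cos\omega j,\qquad0\le j<L.
\]
The maps $F_\omega$ are isometries with mutually orthogonal ranges.

Let $\mathcal LZ$ be the object in which every row of strip $s$ equals $\phi_\omega*Z(s,\cdot)$, padded with zeros. For standard Gaussian vectors $\zeta,\zeta'$ specified below, and independent standard Gaussian arrays $N,N'$, we take
\[
Z=F_\omega\zeta+\eta N,\qquad Z'=F_\omega\zeta'+\eta N'.
\]
The strips of $X=\mathcal LZ$ are independent and identically distributed, so $\|\Sigma\|\le\sigma^2/D$. We will have $D\ge\lfloor\sqrt W\rfloor$, which gives (H1).

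Let $\bar B_s$ be the sum of the mask rows in strip $s$. Convolutions commute, so
\[
G(\mathcal LZ)=\phi_\omega*\sum_s\bar B_s*Z(s,\cdot).
\]
Thus the features are a function of $PZ$, where $P$ projects onto the row space of the map $Z\mapsto\sum_s\bar B_s*Z(s,\cdot)$. This projection has rank at most $M+L-1$ and does not depend on $\omega$. Setting $P_\omega=F_\omega^\top PF_\omega$, we have $\sum_\omega\tr P_\omega\le\tr P$, and hence
\begin{align}
\E_\omega\tr P_\omega\le C_\eta(M+W)/W.\label{eq:lev}
\end{align}
If $U=\E\zeta'\zeta^\top$, then $K=F_\omega U^\top F_\omega^\top$ and
\begin{align}
\|PKP\|_\F^2=\tr(P_\omega U^\top P_\omega U).\label{eq:tr}
\end{align}

We also need the shape of the objects. Let $\psi(x)=\max\{0,1-|x-L+1|/L\}$. The convolution of two sequences of length $L$ has $L\psi(j)$ terms at position $j$. Use
\[
2\cos(\omega(j-l))e^{\ii\omega l}=e^{\ii\omega j}+e^{-\ii\omega j}e^{2\ii\omega l}
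\]
and sum the geometric series in $l$. This gives
\begin{align}
(\phi_\omega*(F_\omega\zeta)(s,\cdot))(j)=\psi(j)\re(\zeta_se^{\ii\omega j})+O(|\zeta_s|/(\eta W)).\label{eq:shape}
\end{align}
The noise contributes $\eta^2L$ to the expected squared norm of each row in a strip.

\subsection{Part (i)}
Take $D=h=\lfloor\sqrt W\rfloor$. Let $\zeta$ be standard Gaussian in $\R^{2D}$, and let $\zeta'=U\zeta$ with
\[
(U\zeta)_s=e^{\ii(\beta+\alpha s)}\zeta_{s+\tau\bmod D}.
\]
Here $\beta\in[0,2\pi)$, $\alpha\in[0,\eta^2]$ and $\tau\in\{0,\dots,\lfloor\eta D\rfloor\}$ are independent and uniform, and $\lambda=(\omega,\beta,\alpha,\tau)$.

\paragraph{The objects are nearly congruent.}
Define
\[
f_\zeta(x)=\psi(x_1)\re(\zeta_se^{\ii\omega x_1})\quad\text{for }sh\le x_2<(s+1)h,
\]
and let $f_\zeta=0$ outside the strips. Then $\E\|f_\zeta\|^2=2LDh/3=(1/3+o(1))W^2$. Within a pixel, $f_\zeta$ varies by at most $(\omega+1/L)|\zeta_s|$. Together with \eqref{eq:shape}, this gives
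\begin{align}
\E\|X-f_\zeta\|^2\le C\eta^2W^2,\qquad\E\|Y-f_{\zeta'}\|^2\le C\eta^2W^2.\label{eq:model}
\end{align}
Put $\theta=\alpha/(\omega h)\le2\eta/h$ and
\[
gx=(x_1\cos\theta+x_2\sin\theta+\beta/\omega,\ -x_1\sin\theta+x_2\cos\theta+\tau h).
\]
Let $x$ lie in the rectangle $[-1,2L-1]\times[0,Dh)$, which supports $f_{\zeta'}$, and in strip $s$. Since $W\le2h^2$,
\begin{align*}
\omega(gx)_1&=\omega x_1+\beta+\alpha s+O(\eta^2),\\
\psi((gx)_1)&=\psi(x_1)+o(1),\\
(gx)_2&=x_2+\tau h+O(\eta h).
\end{align*}
Remove the last $\tau$ strips and all points within $C\eta h$ of a strip boundary. This removes a fraction $O(\eta)$ of the rectangle. For every remaining $x$, the point $gx$ lies in strip $s+\tau$, and
\[
\E f_\zeta(gx)f_{\zeta'}(x)=\psi((gx)_1)\psi(x_1)\cos\big(\omega(gx)_1-\omega x_1-\beta-\alpha s\big)\ge\psi(x_1)^2-C\eta.
\]
On the removed set, this expectation is at least $-1$. Integrating gives $\E\ip{f_\zeta}{gf_{\zeta'}}\ge(1/3-C\eta)W^2$. By \eqref{eq:model} and the Cauchy--Schwarz inequality,
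\[
\E\ip X{gY}\ge(1/3-C\eta)W^2,\qquad\sigma^2=(1/3+O(\eta))W^2.
\]
This proves (H2).

\paragraph{The features are nearly independent.}
First let $(\beta,\alpha,\tau)$ be uniform on all of $[0,2\pi)^2\times\Z_D$, and consider $U^\top P_\omega U$. Averaging over $\beta$ makes this matrix commute with multiplication by $\ii$, so it becomes a Hermitian matrix on $\C^D$. Averaging over $\alpha$ removes its off-diagonal entries. Averaging over $\tau$ makes its diagonal constant. The trace is preserved, so the average is $(\tr P_\omega/(2D))I$.

The quantity \eqref{eq:tr} is nonnegative, and our parameters occupy a fraction at least $\eta^3/(2\pi)$ of the full range. Therefore
\[
\E_{\beta,\alpha,\tau}\|PKP\|_\F^2\le C_\eta(\tr P_\omega)^2/D.
\]
Take square roots and then average over $\omega$, using \eqref{eq:lev}:
\[
\E\|PKP\|_\F\le C_\eta\frac{M+W}{W\sqrt D}.
\]
Lemma \ref{lem:test} gives $M+W\ge c_\epsilon W^{5/4}$, which proves (i) for large $W$.\qed

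\subsection{Part (iii)}
Take $h=1$ and $D=W$, and restrict $F_\omega$ to real vectors. Equations \eqref{eq:lev} and \eqref{eq:tr} still hold, now with $P_\omega$ of size $W\times W$. Let $\zeta,\zeta'$ be given by \eqref{eq:shift} with $n=W$.

Row $s$ of $X$ is $\zeta_sv$ plus noise, where $v=\phi_\omega*\phi_\omega$. By \eqref{eq:shape} and summation by parts, $\|v\|^2=(1/3+o(1))L$. For the translation $g$ by $(0,1)$,
\[
\E\ip X{gY}=(W-1)(1-1/W)\|v\|^2,\qquad\sigma^2=W(\|v\|^2+\eta^2L).
\]
This proves (H2).

Permuting the rows of $B$ conjugates $P_\omega$ by a permutation matrix. As before, we may therefore replace $S$ by a random $W$-cycle in \eqref{eq:tr}. Lemma \ref{lem:cycle} and \eqref{eq:lev} give
\[
\E\|PKP\|_\F\le\frac{\E\tr P_\omega}{\sqrt{W-1}}\le C_\eta\frac{M+W}{W^{3/2}}.
\]
Lemma \ref{lem:test} completes the proof.\qed

\section{Proof of Lemma \ref{lem:ring}}
Put the origin at the center of $Q$, and let $e_a(x)=\ell^{-1}e^{2\pi\ii a\cdot x/\ell}$. Integrating over pixels gives
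\begin{align}
\hat X(a)=\vartheta(a)\operatorname{sinc}(a_1/\ell)\operatorname{sinc}(a_2/\ell)\,\frac1\ell\sum_{i,j}X(i,j)e^{-2\pi\ii(a_1j+a_2i)/\ell},\label{eq:hat}
\end{align}
where $|\vartheta(a)|=1$ and $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. The last factor, including $1/\ell$, is periodic modulo $\ell$, and its squared moduli sum to $\|X\|^2$ over a period. Using $|\operatorname{sinc}u|\le\min\{1,1/|u|\}$ in each residue class, we get
\begin{align}
\sum_{|a|>\rho\ell}|\hat X(a)|^2\le C\|X\|^2/\rho.\label{eq:tail}
\end{align}

Fix a smooth function $\chi$ that equals one for $|x|\le1/10$ and vanishes for $|x|\ge1/5$. Then $\chi(x/\ell)=1$ on $Q$. If $g\in\mathcal N$ and $\chi(x/\ell)\ne0$, both $x$ and $g^{-1}x$ lie within $4W$ of the origin, and so inside the square of side $\ell$. We may thus replace $X$ and $Y$ by their Fourier series in $\int\chi(x/\ell)X(x)Y(g^{-1}x)\,dx$. This yields $\ip X{gY}=\ip{\hat X}{\mathsf T\hat Y}$, where
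\[
\mathsf T(a,a')=\int\chi(x/\ell)\,\overline{e_a(x)}\,e_{a'}(g^{-1}x)\,dx.
\]
The modulus of this entry is that of the Fourier transform of $\chi$ at $a-Ra'$. Hence
\[
|\mathsf T(a,a')|\le C(1+|a-Ra'|)^{-3}.
\]
By Schur's test, any matrix obtained from $\mathsf T$ by setting entries to zero has norm at most $C$. The part with $|a-Ra'|>\rho$ has norm at most $C/\rho$.

Keep only the entries with $|a|,|a'|\le\rho\ell$ and $|a-Ra'|\le\rho$. By \eqref{eq:tail}, the error is at most $C\rho^{-1/2}\|X\|\|Y\|$. Assign each kept entry to $b=\lfloor|a|/\rho\rfloor$. Then $a,a'\in I_b$, and the entries assigned to $b$ form $U_{g,b}$.

Finally, $I_b$ lies in an annulus whose radii satisfy $r_2-r_1\le3\rho$ and $r_2\le\rho(\ell+2)$. It therefore has $O(\rho^2W)$ lattice points. A line $a_1=\mathrm{const}$ contains at most $2\sqrt{r_2^2-r_1^2}+2=O(\rho\sqrt W)$ of them.\qed

\section{Proof of Lemma \ref{lem:sample}}
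In this proof, constants may depend on $C_0$. Let $n_0$ be the number of blocks, and let $T=\lceil C\delta^{-2}\log W\rceil$. Draw independent uniform variables $u_{bt}\in(0,1)$, for each block $b$ and each $t\le T$. Put
\[
w_b=\|x_b\|^2+\|y_b\|^2,\qquad w_{bt}=w_b/u_{bt},\qquad v_{bt}=\ip{x_b}{U_by_b}/u_{bt}.
\]
Note that $\sum_bw_b\le1$ and $|v_{bt}|\le w_{bt}$.

\paragraph{An ideal estimator.}
Fix a Lipschitz function $\varphi\ge0$, supported in $[1,2]$, with $\int\varphi(w)\,dw/w=1$. Define
\[
\Xi_U=\frac1T\sum_{b,t}\varphi(w_{bt})v_{bt}.
\]
For $0<w_b\le1$, we have $\int_0^1\varphi(w_b/u)\,du/u=1$. Hence $\E\Xi_U=\ip x{Uy}$. The terms $\varphi(w_{bt})v_{bt}$ are independent and bounded by a constant. Each is nonzero with probability at most $w_b$, so their variances sum to $O(T)$. By Bernstein's inequality and a union bound, with probability at least $0.99$,
\[
|\Xi_U-\ip x{Uy}|\le\delta/2\quad\text{for all }U\in\mathcal U.
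\]

Let $u_0=1/(100n_0T)$ and $\Lambda=100T\log(1/u_0)$. By Markov's inequality, each of the following holds with probability at least $0.99$:
\[
\min_{b,t}u_{bt}\ge u_0,\qquad\sum_{b,t}w_{bt}\mathbf 1_{\{u_{bt}\ge u_0\}}\le\Lambda,\qquad\#\{(b,t):w_{bt}\ge1/2\}\le200T.
\]
If the first event fails, we use zero functionals. From now on, fix values of $u_{bt}$ for which all four events hold.

\paragraph{The functionals.}
Let $\bar x$ be the concatenation of the vectors $x_b/\sqrt{u_{bt}}$, and define $\bar y$ likewise. Each coordinate keeps its group, and $\|\bar x\|^2+\|\bar y\|^2\le\Lambda$. For each group $\nu$, draw $k$ independent vectors $z_1,\dots,z_k$ of random signs and measure $z_m^\top\bar x_\nu$. These are functionals of the coordinates of $x$ in that group, with coefficients at most $T/\sqrt{u_0}$.

The back-projection $k^{-1}\sum_mz_mz_m^\top\bar x_\nu$ has mean $\bar x_\nu$. For any vector $\xi$, the covariance of $z_mz_m^\top\xi$ is
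\[
\|\xi\|^2I+(\xi\xi^*)^\top-2\operatorname{diag}(|\xi_a|^2)\preceq2\|\xi\|^2I.
\]
Groups are independent. The covariance of the whole back-projection is therefore at most $\bigoplus_\nu(2\|\bar x_\nu\|^2/k)I$. Make two independent copies of this construction, and apply both to $x$ and to $y$.

Let $V$ have norm at most one and be supported on a single block $(b,t)$. Its submatrix $V_{\nu\nu'}$ between two groups has at most $D$ nonzero rows, so $\|V_{\nu\nu'}\|_\F^2\le D$. By Lemma \ref{lem:noisy}, the two copies estimate $\ip{\bar x}{V\bar y}$ with mean squared error at most
\[
\frac{4\Lambda^2}k+\frac4{k^2}\sum_{\nu,\nu'}\|\bar x_\nu\|^2\|\bar y_{\nu'}\|^2\|V_{\nu\nu'}\|_\F^2\le\frac{4\Lambda^2}k+\frac{4\Lambda^2D}{k^2}.
\]
The same bound holds for $\ip{\bar x}{V\bar x}$ and $\ip{\bar y}{V\bar y}$.

Let $\delta'=c\delta$ and $k=\lceil C(\Lambda\sqrt D/\delta'+\Lambda^2/\delta'^2)\rceil$. Each estimate is then within $\delta'$ with probability at least $0.9$. Repeat $O(\log W)$ times with the same $u_{bt}$, and take medians of the real and imaginary parts. With probability at least $0.99$, we obtain every $w_{bt}$, and every $v_{bt}$ for every $U$, within $O(\delta')$.

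Each estimate is a bilinear expression in polynomially many measured values, and these values and the coefficients are polynomially bounded. Perturbing the values by $W^{-C_1}$, for large $C_1$, therefore changes each estimate and each median by at most $\delta'$.

\paragraph{Conclusion.}
Substitute the estimates into $\Xi_U$. Terms with $w_{bt}\notin[1/2,3]$ remain zero. There are at most $200T$ other terms, and each changes by $O(\delta')$. For small $c$, the estimator changes by at most $\delta/2$. The total failure probability is at most $0.05$. Since $\Lambda=O(\delta^{-2}\log^2W)$, the number $O(k\log W)$ of functionals per group is as claimed.\qed

\section{Proof of the upper bounds in Theorems \ref{thm:gi} and \ref{thm:gc}}
By \eqref{eq:expand} and Lemma \ref{lem:net}, it suffices to estimate $\ip XX$, $\ip YY$ and all $\ip X{gY}$, $g\in\mathcal N$, within $\epsilon/5$.

\subsection{Designed masks: part (ii)}\label{app:design}
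Apply Lemma \ref{lem:ring} with $\rho=C\epsilon^{-2}$. Let $x$ be the concatenation of the vectors $\hat X|_{I_b}/\sqrt6$, and define $y$ likewise. Then $\|x\|^2,\|y\|^2\le1/2$. Apply Lemma \ref{lem:sample} with the rings as blocks, with $\delta=c\epsilon$, and with $\mathcal U$ consisting of the matrices $\bigoplus_bU_{g,b}$, $g\in\mathcal N$, divided by a constant. The pairs $(x,x)$, $(y,y)$ and $(x,y)$ give all the required estimates with probability at least $0.7$. It remains to realize the functionals by masks.

\paragraph{Ghost imaging.}
Use a single group, so that $D=O_\epsilon(W)$. Each functional is a complex linear functional of $X$ and takes two real patterns. We need $O_\epsilon(W^{1/2}\log^3W)$ real patterns.

\paragraph{Ghost cytometry.}
Group the coordinates by the value $\nu$ of $a_1$, so that $D=O_\epsilon(\sqrt W)$. For a finite sequence $z$, write $z^\sharp(\nu)=\sum_jz(j)e^{-2\pi\ii\nu j/\ell}$. By \eqref{eq:hat}, every functional on group $\nu$ has the form
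\[
\sum_i\beta_\nu(i)\,X(i,\cdot)^\sharp(\nu).
\]
On the other hand, \eqref{eq:gc} gives
\[
G(X)^\sharp(\nu)=\sum_iB(i,\cdot)^\sharp(\nu)\,X(i,\cdot)^\sharp(\nu).
\]
A complex mask of length $\ell$ can take prescribed values $B(i,\cdot)^\sharp(\nu)=\beta_\nu(i)$ at any $\ell$ consecutive integers $\nu$. Since $|\nu|\le\rho\ell$, a set of $O(\rho)$ real masks of length $\ell$ supplies one functional for every group at once. In total we need $O_\epsilon(W^{1/4}\log^3W)$ real masks of length $\ell$.

\paragraph{Binary entries.}
In both models the entries are at most $W^{C_\epsilon}$. Round them to multiples of $2^{-m}$, with $m=O_\epsilon(\log W)$ so large that each functional changes by at most $W^{-C_1}$. Split each rounded mask into its positive and negative parts, and then into binary digits. This writes it as a known linear combination of $O_\epsilon(\log W)$ binary masks. For ghost cytometry, concatenate all these masks with $W-1$ zero columns between them, so that their signals do not overlap. The resulting sizes are $O_\epsilon(W^{1/2}\log^4W)$ and $O_\epsilon(W^{5/4}\log^4W)$.\qed

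\subsection{Bernoulli masks: part (iv)}
Subtract two independent Bernoulli$(q)$ arrays and divide by $\sqrt{2q(1-q)}$. The resulting array $z$ has independent entries with mean zero, variance one and fourth moment $\mu=1/(2q(1-q))\ge2$. For any real matrix $A$,
\begin{align}
\operatorname{Var}(z^\top Az)=(\mu-1)\sum_aA_{aa}^2+\sum_{a<a'}(A_{aa'}+A_{a'a})^2\le\mu\|A\|_\F^2.\label{eq:var}
\end{align}

\paragraph{Ghost imaging.}
From $2k$ patterns, form the ghost image $\tilde X=k^{-1}\sum_m\ip{z_m}Xz_m$. It is unbiased, and by \eqref{eq:var} its covariance is at most $(\mu/k)I$. Apply Lemma \ref{lem:noisy} with $V=A_g$ to ghost images formed from independent patterns. Each required inner product is estimated with mean squared error at most
\[
2\mu/k+\mu^2W^2/k^2.
\]
Take $k=\lceil C_\epsilon\mu W\rceil$. Chebyshev's inequality and medians of $O(\log W)$ repetitions give all the estimates simultaneously.

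\paragraph{Ghost cytometry.}
A mask segment of length $k+W-1$ yields $k$ samples during which the object lies entirely inside it. Subtracting the samples of two disjoint segments gives
\[
(\mathcal T_Xz)_m=\sum_{i,j}z(i,m-j)X(i,j),\qquad0\le m<k.
\]
We have $\|\mathcal T_X\|_\F^2=k\|X\|^2$. Young's inequality and the Cauchy--Schwarz inequality give $\|\mathcal T_X\|^2\le W\|X\|^2$. Define
\[
\tilde X(i,j)=k^{-1}\sum_m(\mathcal T_Xz)_m\,z(i,m-j).
\]
For every object $E$, we have $\ip E{\tilde X}=k^{-1}\ip{\mathcal T_Ez}{\mathcal T_Xz}$. This has mean $\ip EX$ and, by \eqref{eq:var}, variance at most $\mu k^{-2}\|\mathcal T_E^\top\mathcal T_X\|_\F^2$.

Using the operator norm of $\mathcal T_X$ shows that the covariance of $\tilde X$ has norm at most $\mu W/k$. If $E$ is a single pixel, then $\|\mathcal T_E\|=1$ and the variance is at most $\mu/k$. The trace of the covariance is thus at most $\mu W^2/k$. With independent segments for the two factors, Lemma \ref{lem:noisy} bounds the mean squared error by
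\[
2\mu W/k+\mu^2W^3/k^2.
\]
Take $k=\lceil C_\epsilon\mu W^{3/2}\rceil$, and use medians over $O(\log W)$ disjoint sets of segments.\qed

\section{Proof of Proposition \ref{prop:pass}}
(a) Include the motions of the passes in the randomness of the masks. Moving an object and averaging over pixels are linear operations. The data therefore consist of $rM$ linear functionals of $X$ and $r'M$ linear functionals of $Y$. Apply \eqref{eq:rank} and Lemma \ref{lem:test}.

(b) Follow Appendix \ref{app:design} with different groups. If $|a_1|\le|a_2|$, assign $a$ to the vertical line through it. Otherwise assign it to the horizontal line. Along each of the two half-lines that make up a group, $|a|$ changes at a rate of at least $1/\sqrt2$. A ring therefore meets a group in $D=O(\rho)$ points, and Lemma \ref{lem:sample} needs $O_\epsilon(\log^5W)$ functionals per group.

The first pass realizes the functionals of the vertical groups. The quarter turn exchanges the two directions, so the second pass realizes those of the horizontal groups. Concatenating the binary masks for both sets gives length $O_\epsilon(W\log^6W)$.\qed

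\end{document}
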